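\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{The Exact Memory--Renewal Trade-off of Proactive D2D Caching Against an Attacker Reading One Cache per Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In proactive device-to-device (D2D) caching, as in proactive secret sharing, users keep renewing their caches so that an attacker who moves among them never learns the files. We determine the entire trade-off between cache size and renewal traffic for a passive attacker who reads one cache per period, when renewal uses private pairwise links and privacy is perfect. Suppose that each of $U$ users stores $M$ files, that any $K$ caches must determine the library, and that a renewal carries $\Gamma$ files in total. The largest library that can be protected indefinitely has size
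\[
\max_{0\le m\le M}\Big\{\frac2U\sum_{s=1}^{U-1}(U-s)\min\Big\{m,\frac{s\Gamma}{U-1}\Big\}-(U-K)m\Big\}.
\]
The converse covers nonlinear, interactive and time-varying protocols. It is met by a linear scheme with a one-round renewal. For an attacker who reads $z$ caches between renewals, where $z$ divides $U$ and $K$, we determine the capacity within a factor $1+3z/U$, and exactly when $K\le3z$.
\end{abstract}

\section{INTRODUCTION}
Coded caching lowers peak traffic by filling the users' caches in a \emph{placement phase} and serving several requests at once in a \emph{delivery phase} \cite{MN}. In a D2D network the users perform the delivery themselves \cite{JCM}, so their caches jointly hold the whole library. Secret sharing keeps the files private from individual users \cite{RPKP,ZY} and from fixed coalitions \cite{MS}. It does not stop an attacker who has time to break into one device after another.

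Zhang, Lin and Cheng \cite{ZLC} raised this issue. They added a \emph{renewal stage} to the placement phase, in which the users rerandomize their shares, because a fresh placement by the server is expensive. Their analysis concerns the delivery load, and the traffic of the renewal is not counted. That traffic is substantial. At the smallest memory point of \cite{ZLC}, one renewal of a library of $N$ files among $U$ users transmits $UN$ files, and this cost recurs in every period. One would like to know how little renewal traffic suffices, and how much of it can be saved with larger caches.

The same question arises for proactive secret sharing in general. The mobile attacker is due to Ostrovsky and Yung \cite{OY}, and the standard renewal, which adds random sharings of zero, is that of Herzberg \emph{et al.} \cite{HJKY}. Later protocols need constant amortized communication per secret \cite{BELO} or constant communication per party \cite{FNR}. These works also treat active attackers, and they give orders of growth. Sharp trade-offs between storage and bandwidth are known for a different task, the repair of failed nodes \cite{DGWWR,Luby}, which has also been studied under secrecy constraints \cite{PER,HB}. A repair protocol is told which node has failed, whereas a renewal protocol does not know which cache has been read. To our knowledge, the trade-off between memory and renewal traffic has not been determined before.

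In this paper we determine it for a passive attacker who reads one cache per period, for every number of users and every reconstruction threshold. When all caches are used for reconstruction, as in \cite{ZLC}, the optimal curve has $U-1$ corner points. At the minimum memory $N/(U-1)$, the least traffic is $N$ files per renewal. With less than three times that memory it falls to $3N/(U+1)$, and no amount of memory lowers it further. For $z$ caches per period, with $z$ dividing the number of users and the threshold, our bounds differ by a factor of at most $1+3z/U$.

A natural way to trade memory for traffic is to use a ramp scheme \cite{BM} with a high privacy threshold and to renew each part of the library only occasionally, much as in lazy repair \cite{Luby}. This turns out to be suboptimal. In our scheme the users generate a random bivariate polynomial. Each user adds both its row and its column to the cache, the column with a weight that is a cube root of unity. The updates of different periods then satisfy many linear relations, and each relation frees one symbol for the library. The converse compares the \emph{number of bits} entering a set of users with the \emph{entropy rate} of what that set sees. This comparison allows it to cover protocols whose messages depend on the cached content.

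Several ingredients have precedents. Distributing rows and columns of a bivariate polynomial is standard in secure computation \cite{BGW}. Symmetries of matrices and tensors are used in the regenerating codes of \cite{RSK,DW}. Our placement is a coset code \cite{OW}. Averaging over a random order of visits is in the spirit of Luby's converse for repair \cite{Luby}.

Paper Organization: Section~\ref{sec-system} gives the model. Section~\ref{sec-main} states the results, constructs the scheme and proves achievability. Section~\ref{sec-example} works out three users. Section~\ref{sec-analysis} contains a numerical comparison and the converse, and Section~\ref{sec-conclusion} lists what remains open.

\textbf{Notation}: We write $[n]=\{0,\ldots,n-1\}$ and, for integers, $[n_1,n_2]=\{n_1,\ldots,n_2\}$. A set used as a subscript denotes a tuple, as in $Z_{\cS}=(Z_u)_{u\in\cS}$. The indicator of a statement is $\mathbf 1[\cdot]$. Entropies are in bits.

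\section{SYSTEM MODEL}\label{sec-system}
A server holds a uniformly distributed library $W$ of $NB$ bits. All sizes are measured in files of $B$ bits, and $N$ may be any positive real number except when delivery is discussed. Each user in $\cU=[U]$ has a cache of $MB$ bits. There are two further integer parameters, with $1\le z<K\le U$. The attacker reads up to $z$ caches per period, and $K$ is the reconstruction threshold.

\subsection{Placement Phase}
\begin{itemize}
\item \textbf{Prefetching Stage:} The server applies any randomized map to $W$ to obtain the cache contents $Z^{(0)}=(Z_u^{(0)})_{u\in\cU}$. It takes no further part.
\item \textbf{Renewal Stage:} There are $T$ renewals. In renewal $t$, user $u$ draws a finite random variable $Q_u^{(t)}$, independently of the past and of the other users. The users then exchange messages over private pairwise links, in any finite number of rounds. The schedule and the lengths of the messages are fixed in advance and may vary with $t$. A message of user $u$ is a function of $Z_u^{(t-1)}$, $Q_u^{(t)}$ and what $u$ has received so far in this renewal. The \emph{view} of user $u$ is
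\[
V_u^{(t)}=\big(Z_u^{(t-1)},\,Q_u^{(t)},\,\text{the messages received by $u$ in renewal $t$}\big).
\]
The new content $Z_u^{(t)}$ is a function of $V_u^{(t)}$, and everything else is erased.
\end{itemize}
The \emph{renewal load} is at most $\Gamma$ if the messages of all $T$ renewals total at most $T\Gamma B$ bits. A message sent to several users is counted once for each of them. Working memory during a renewal is not counted in $M$.

\subsection{Delivery Phase}
The library consists of files $W_0,\ldots,W_{N-1}$. After renewal $T$, user $u$ requests $W_{d_u}$, and the users broadcast signals of total size $R$ files. As in \cite{ZLC}, each user has a separate key cache that the attacker cannot read. Here it is not counted in $M$, it is independent of the library and the placement phase, and it is used only for delivery.

\subsection{System Constraints}
\begin{itemize}
\item \textbf{Correctness:} For all $t\in[0,T]$ and all $\cS\subseteq\cU$ with $|\cS|=K$,
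\begin{equation}\label{eq-correct}
H(W\mid Z_{\cS}^{(t)})=0.
\end{equation}
\item \textbf{File Privacy:} For all sets $\cA_0,\ldots,\cA_T\subseteq\cU$ of size at most $z$,
\begin{equation}\label{eq-private}
I\big(W;Z_{\cA_0}^{(0)},Z_{\cA_1}^{(1)},\ldots,Z_{\cA_T}^{(T)}\big)=0.
\end{equation}
\end{itemize}
If D2D delivery can serve every demand, then $Z^{(T)}$ determines $W$, and by data processing so does every $Z^{(t)}$. Thus \eqref{eq-correct} with $K=U$ is necessary for D2D caching. A smaller $K$ adds tolerance to absent users.

Condition \eqref{eq-private} is stronger than the corresponding one in \cite{ZLC}, which only forbids full recovery of a file. It also covers an attacker who chooses $\cA_t$ adaptively. Indeed, once her coins are fixed, a transcript determines the sets she visited, and it has the same probability given $W$ as under that fixed sequence of sets. The private links, which \cite{ZLC} implements by encryption, are treated here as ideal.

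\begin{definition}[Proactive capacity]\rm
The capacity $C_z(M,\Gamma)$ is the supremum of the numbers $N\ge0$ with the following property. For every $T$ there are $B>0$ and a scheme with cache size $M$, renewal load at most $\Gamma$ and a library of at least $NB$ bits that satisfies \eqref{eq-correct} and \eqref{eq-private}.
\end{definition}

\section{MAIN RESULTS}\label{sec-main}
\begin{theorem}\rm\label{thm-1}
Let $z=1$ and $2\le K\le U$. For all $M,\Gamma\ge0$,
\[
C_1(M,\Gamma)=\max_{0\le m\le M}\Big\{\frac2U\sum_{s=1}^{U-1}(U-s)\min\Big\{m,\frac{s\Gamma}{U-1}\Big\}-(U-K)m\Big\}.
\]
Let $J$ be the least positive integer $j$ with $2j+1-j(j+1)/U\ge K$. The corner points of the trade-off are
\[
\Big(\frac MN,\frac\Gamma N\Big)=\Big(\frac{jU}{n_j},\frac{U(U-1)}{n_j}\Big),\qquad n_j=jU(K-j)+\frac{j^3-j}{3},\qquad j\in[1,J].
\]
Each is attained, for all $T$ at once, by a single linear scheme whose renewals have one round and equal traffic.
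\end{theorem}

\begin{corollary}\rm\label{cor-1}
Let $z=1$ and $K=U$. At the minimum cache size $M=N/(U-1)$, the least renewal load is $N$. The least renewal load over all cache sizes is $3N/(U+1)$, and the least cache size that attains it is $3N/(U+1)$. Every corner point admits a delivery phase with $R<3U$ and key caches of fewer than $6$ files, in which each user learns only its requested file and the attacker learns nothing, even if she hears all delivery signals.
\end{corollary}

For general $z$ dividing $U$ and $K$, put
\begin{equation}\label{eq-G}
q=\frac Uz,\quad \kappa=\frac Kz,\quad \gamma=\frac{\Gamma}{U-1},\qquad
G(m)=\frac{2z}{q}\sum_{s=1}^{q-1}(q-s)\min\{m,s\gamma\}-(U-K)m .
\end{equation}

\begin{theorem}\rm\label{thm-2}
Let $z<K\le U$, where $z$ divides $U$ and $K$, and let $\overline C=\max_{0\le m\le M}G(m)$. Then
\[
\frac{U}{U+3z}\,\overline C\le C_z(M,\Gamma)\le\overline C .
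\]
Moreover, $C_z(M,\Gamma)=\overline C$ if $K\le3z$ or $M\le2\gamma$.
\end{theorem}

We prove the two theorems together, and first record the shape of $G$. For $j\in[q]$ let
\[
k_j=2j+1-\frac{j(j+1)}{q}=q-\frac{(q-j)(q-j-1)}{q},\qquad c_j=\frac{2z}{q}\sum_{s=1}^{j}s(q-s).
\]
Then $1=k_0<k_1<\cdots<k_{q-1}=q$ and $j+1\le k_j\le2j+1$. Splitting the sum in \eqref{eq-G} after $s=j$ gives
\begin{equation}\label{eq-piece}
G(m)=c_j\gamma+z(\kappa-k_j)m\qquad\text{for } j\gamma\le m\le(j+1)\gamma,
\end{equation}
with no upper limit on $m$ when $j=q-1$. Let $J$ be the least $j$ with $k_j\ge\kappa$. Since $\kappa\ge2$ and $J\le k_{J-1}<\kappa$, we have $1\le J\le\kappa-1$. By \eqref{eq-piece}, $G$ increases up to $J\gamma$ and does not increase afterwards. Hence
\begin{equation}\label{eq-Cbar}
\overline C=G(\min\{M,J\gamma\}).
\end{equation}

The rest of this section constructs a scheme for each $j\in[1,J]$. The upper bound is proved in Section~\ref{sec-converse}.

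\subsection{Placement Phase}
Fix $j\in[1,J]$ and put $P=jz<U$. Let $\F$ be a field whose size is a power of $4$ and exceeds both $2U$ and $\binom UK$. Choose $U+P$ distinct points $x_u$ ($u\in\cU$) and $y_a$ ($a\in[P]$) in $\F$. Partition $[P]$ into $j$ \emph{groups} $\cG_0,\ldots,\cG_{j-1}$ of size $z$. Group subscripts are read modulo $j$.

We use nonzero weights $\theta_{a,b}$, $a,b\in[P]$, defined as follows.
\begin{itemize}
\item If $z=1$, let $\lambda$ be a primitive cube root of unity and put $\theta_{a,b}=\lambda$ for all $a,b$.
\item If $z\ge2$, choose $\lambda\ne0$ with $\lambda^3\ne1$. Put $\theta_{a,b}=\lambda$ when $a,b$ lie in the same group. When $j=2$, put $\theta_{a,b}=\lambda^{-1}$ for $a\in\cG_1$, $b\in\cG_0$. All other weights are $1$.
\end{itemize}

A \emph{state} is a family of polynomials $S_{a,b}(x)$ of degree less than $U$, indexed by $a\in[P]$ and $b\in[U]$. We call these polynomials \emph{words}. User $u$ caches the $UP$ symbols $S_{a,b}(x_u)$. The states form a vector space $\Omega$ of dimension $U^2P$.

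A \emph{mask} is a polynomial $r(x,y)=\sum_{b\in[U]}x^br_b(y)$ with every $\deg r_b<P$. For $g\in[P]$, define the state $\Delta_g(r)$ by
\begin{equation}\label{eq-Delta}
\Delta_g(r)_{a,b}(x)=
\begin{cases}
\mathbf 1[b=g]\,r(x,y_a)-\mathbf 1[a=g]\,\theta_{a,b}\,r(y_b,x),& b<P,\\[2pt]
\mathbf 1[a=g]\,r_b(x),& b\ge P.
\end{cases}
\end{equation}
Let $\cD\subseteq\Omega$ be the span of all the $\Delta_g(r)$. Renewals will add elements of $\cD$ to the state, so a small $\cD$ leaves more room for the library.

\begin{lemma}\rm\label{lem-dim}
We have $\dim\cD\le UP^2-\nu$, where
\[
\nu=\begin{cases}z^3(j^3-j)/3,& z=1\text{ or }j\le2,\\ z^3j(j-1)(j-2)/3,&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
The space $\cD$ is the image of the linear map $(r^g)_{g\in[P]}\mapsto\sum_g\Delta_g(r^g)$, whose domain has dimension $UP^2$. We bound its kernel from below. Suppose that $f:[P]^3\to\F$ satisfies
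\begin{equation}\label{eq-cyclic}
f(a,b,c)=\theta_{b,c}\,f(c,a,b)\qquad\text{for all }a,b,c .
\end{equation}
Let $r^g$ be the polynomial of degree less than $P$ in each variable with $r^g(y_a,y_b)=f(a,b,g)$. In $\sum_g\Delta_g(r^g)$, the words with second index at least $P$ are zero. For $b,c\in[P]$, word $(b,c)$ equals $r^c(x,y_b)-\theta_{b,c}r^b(y_c,x)$. It has degree less than $P$ and vanishes at every $y_a$ by \eqref{eq-cyclic}, so it is zero too. Thus the solutions of \eqref{eq-cyclic} embed in the kernel.

System \eqref{eq-cyclic} splits over the orbits of the cyclic shift on $[P]^3$. An orbit of size three carries a nonzero solution whenever $\theta_{a,b}\theta_{b,c}\theta_{c,a}=1$. If $z=1$ or $j\le2$, this product is $1$ for each of the $z^3(j^3-j)$ triples not contained in one group. In the remaining case it is $1$ for each of the $z^3j(j-1)(j-2)$ triples that meet three groups. Dividing by three gives $\nu$.
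\end{IEEEproof}

\subsubsection{Prefetching Stage}
Put
\begin{equation}\label{eq-nj}
n_j=UP(K-P)+\nu .
\end{equation}
For a set $\cR$ of $U-K$ users, let $\Omega_{\cR}$ consist of the states in which every cache outside $\cR$ is zero. It has dimension $(U-K)UP$, so Lemma~\ref{lem-dim} gives $\dim(\cD+\Omega_{\cR})\le U^2P-n_j$. There is a subspace $\cL\subseteq\Omega$ of dimension $n_j$ such that
\begin{equation}\label{eq-L}
\cL\cap(\cD+\Omega_{\cR})=\{0\}\qquad\text{for every such }\cR .
\end{equation}
To see this, choose its basis one vector at a time. Each new vector must avoid $\binom UK<|\F|$ proper subspaces, and these cannot cover $\Omega$.

The server identifies the library with a uniform element $W$ of $\cL$. It draws an independent uniform $D\in\cD$ and places the state $W+D$.

\subsubsection{Renewal Stage}
In renewal $t$, the following is done independently for each $g\in\cG_t$.

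i) Each user $u$ draws a uniform polynomial of degree less than $P$ and sends its value at $x_v$ to every other user $v$. There is a unique mask $r^g$ for which the polynomial of each user $u$ is $r^g(x_u,y)$, and this mask is uniform.

ii) User $u$ now knows $r^g(x_v,x_u)$ for all $v$, and interpolates $r^g(x,x_u)$.

iii) From $r^g(x_u,y)$ and $r^g(x,x_u)$, user $u$ computes the words of $\Delta_g(r^g)$ at $x_u$ and adds them to its cache.

The state therefore changes by $\sum_{g\in\cG_t}\Delta_g(r^g)$. Measured in symbols of $\F$, the scheme has
\begin{equation}\label{eq-param}
N=n_j,\qquad M=jzU,\qquad \Gamma=zU(U-1).
\end{equation}

\subsection{Delivery Phase}\label{sec-delivery}
For Corollary~\ref{cor-1}, let $z=1$ and $K=U$, and run an independent copy of the placement for each file. Every ordered pair $(u,v)$ of distinct users shares an independent one-time pad of $M/N$ files. User $u$ broadcasts its cached share of $W_{d_v}$ added to that pad. The load is $U(U-1)M/N$, and a key cache holds $2(U-1)M/N$ files.

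\subsection{Achievability}
\textbf{Correctness:} The state always lies in $W+\cD$. Suppose that a state in $w+\cD$ and a state in $w'+\cD$, with $w,w'\in\cL$, agree on $K$ caches. Then $w-w'\in\cD+\Omega_{\cR}$, where $\cR$ is the set of the other users. By \eqref{eq-L}, $w=w'$.

\textbf{File Privacy:} Say that renewal $t$ \emph{touches} word $(a,b)$ if $a\in\cG_t$ or $b\in\cG_t$. The other words do not change in that renewal. The next lemma shows that the masks of one renewal have exactly enough freedom to hide every touched word until it is touched again. We allow every integer $t$.

\begin{lemma}\rm\label{lem-steer}
Let $(\cA_\tau)_{\tau\in\mathbb Z}$ be sets of at most $z$ users. For every $t$ and every state before renewal $t$, there are masks $(r^g)_{g\in\cG_t}$ with the following property. If a word is touched by renewal $t$ and next by renewal $t+d$, then after renewal $t$ it vanishes at $x_u$ for all $u\in\cA_t\cup\cdots\cup\cA_{t+d-1}$.
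\end{lemma}
\begin{IEEEproof}
List the users in order of first appearance in $\cA_t,\ldots,\cA_{t+j-1}$, followed by the remaining users. Cut the first $P$ of them into consecutive sets $\cB_1,\ldots,\cB_j$ of size $z$, and put $\cB_{\le d}=\cB_1\cup\cdots\cup\cB_d$. Then $\cA_t\cup\cdots\cup\cA_{t+d-1}\subseteq\cB_{\le d}$ for $d\le j$. We identify a user $u$ with the point $x_u$.

The touched words are listed below, where $g,g'\in\cG_t$.
\[
\begin{array}{lll}
\text{word}&\text{increment}&\text{next touched at}\\ \hline
(h,g),\ h\in\cG_{t+d},\ 1\le d<j& r^g(x,y_h)&t+d\\
(g,h),\ h\in\cG_{t+d},\ 1\le d<j& -\theta_{g,h}\,r^g(y_h,x)&t+d\\
(g,g')& r^{g'}(x,y_g)-\lambda r^g(y_{g'},x)&t+j\\
(g,b),\ b\ge P& r^g_b(x)&t+j
\end{array}
\]
Evaluate each increment on $\cB_{\le d}$, where $t+d$ is the entry in the last column. This defines a linear map from the masks to
\[
2z^3\sum_{d=1}^{j-1}d+z^2P+z(U-P)P=zUP
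\]
symbols. The masks also have total dimension $zUP$. It suffices to show that the map is injective, for then the increments can cancel any existing values. Suppose that all these evaluations are zero.

\emph{Step 1.} For $b\ge P$, the polynomial $r_b^g$ has $P$ roots and is zero. Hence $r^g\in E\otimes E$, where $E$ is the space of polynomials of degree less than $P$.

\emph{Step 2.} For $i\in[1,j]$ define
\[
p_i(x)=\prod_{u\in\cB_{\le i-1}}(x-x_u)\ \prod_{d=i}^{j-1}\ \prod_{h\in\cG_{t+d}}(x-y_h),
\]
which has degree $P-z$. Let $E_i$ be the $z$-dimensional space of multiples of $p_i$ in $E$. The elements of $E_i$ vanish on $\cB_{\le i-1}$, and evaluation on $\cB_i$ is injective on $E_i$. Therefore $E=E_1\oplus\cdots\oplus E_j$.

Fix $d\in[1,j-1]$, and let $\mathcal Y_d$ be the set of points $y_h$ with $h\in\cG_{t+d}\cup\cdots\cup\cG_{t+j-1}$. By counting dimensions, evaluation on $\cB_{\le d}$ has kernel $\bigoplus_{i>d}E_i$, and evaluation on $\mathcal Y_d$ has kernel $\bigoplus_{i\le d}E_i$. By the first row of the table, $r^g$ vanishes on $\cB_{\le d}\times\mathcal Y_d$. So its component in $E_i\otimes E_{i'}$ is zero whenever $i\le d<i'$. The second row gives the same conclusion for $i'\le d<i$. As $d$ is arbitrary,
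\[
r^g(x,y)=\sum_{i=1}^jp_i(x)p_i(y)\,e_i^g(x,y),
\]
where $e_i^g$ has degree less than $z$ in each variable.

\emph{Step 3.} The increment in the third row lies in $E$ and has $P$ roots, so it is zero. Its component in $E_i$ gives
\[
p_i(y_g)\,e_i^{g'}(x,y_g)=\lambda\,p_i(y_{g'})\,e_i^g(y_{g'},x).
\]
For $a,b,c\in\cG_t$ we have $p_i(y_c)\ne0$, so we may put $f(a,b,c)=e_i^c(y_a,y_b)/p_i(y_c)$. Setting $x=y_a$ above yields
\[
f(a,g,g')=\lambda f(g',a,g).
\]
If $z=1$, this reads $f=\lambda f$, and $\lambda\ne1$. If $z\ge2$, applying it three times gives $f=\lambda^3f$, and $\lambda^3\ne1$. In both cases $f=0$. Each $e_i^g$ thus vanishes on a $z\times z$ grid and is zero. Hence all the masks are zero.
\end{IEEEproof}

Now fix $\cA_0,\ldots,\cA_T$, and let the other $\cA_\tau$ be empty. The attacker's observation has the form $\Lambda(W)+\Lambda'(\xi)$. Here $\Lambda,\Lambda'$ are linear, and $\xi$, which collects $D$ and all masks, is uniform and independent of $W$.

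Take any $w\in\cL$. Starting from the state $w$, apply Lemma~\ref{lem-steer} at $t=1-j,\ldots,T$ in turn. The first $j$ steps touch every word, and their total increment lies in $\cD$. Use that increment as the value of $D$, and the later masks as those of renewals $1,\ldots,T$. At each time $\tau\in[0,T]$, every word then vanishes on $\cA_\tau$, by the choice made when it was last touched. So $\Lambda(w)+\Lambda'(\xi)=0$ for some $\xi$, that is, $\Lambda(w)$ lies in the image of $\Lambda'$. Given $W=w$, the observation is therefore uniform on that image, whatever $w$ is. This proves \eqref{eq-private}.

\begin{remark}\rm\label{rem-stay}
For $z=1$, two consecutive contents of a cache determine its user's view of the renewal between them. By linearity it suffices to consider a zero increment at user $u$. Let $\cG_t=\{g\}$. By \eqref{eq-Delta}, both $r^g(x_u,\cdot)$ and $r^g(\cdot,x_u)$ are then scalar multiples of $\prod_{h\ne g}(\cdot-y_h)$. They agree at $x_u$, so they are equal. Word $(g,g)$ now gives $(1-\lambda)r^g(x_u,y_g)=0$, so both are zero. Consequently, Theorem~\ref{thm-1} also holds under the convention of \cite{HJKY}, in which the attacker may watch a user during a renewal and that user counts as corrupted in both adjacent periods.
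\end{remark}

\textbf{Library Size:} In \eqref{eq-param} we have $\gamma=zU$ and $M=j\gamma$. Substituting in \eqref{eq-piece},
\[
G(j\gamma)=z^3\Big(jq(\kappa-j)+\frac{j^3-j}{3}\Big).
\]
By \eqref{eq-nj}, this equals $n_j$ if $z=1$ or $j\le2$. Otherwise $G(j\gamma)-n_j=z^3j(j-1)$. In that case $\kappa>k_{j-1}$ gives $q(\kappa-j)>(j-1)(q-j)$. Since $j\le q-1$, it follows that
\[
G(j\gamma)\ge z^3j(j-1)\Big(q-j+\frac{j+1}{3}\Big)\ge z^3j(j-1)\,\frac{q+3}{3}.
\]
Hence $n_j\ge\frac{q}{q+3}G(j\gamma)$.

For arbitrary $(M,\Gamma)$, let $m=\min\{M,J\gamma\}$. If $m\le\gamma$, the scheme with $j=1$, scaled to memory $m$, stores $(K-z)m=G(m)$ files with renewal load $(U-1)m\le\Gamma$. Otherwise $j\gamma<m\le(j+1)\gamma$ for some $j\in[1,J-1]$. The pair $(m,\gamma)$ is then a nonnegative combination of the corresponding pairs of schemes $j$ and $j+1$, and on this cone $G$ is linear in $(m,\gamma)$. Run independent copies of the two schemes on disjoint parts of the library, in these proportions. The rounding loss vanishes as $B$ grows. Together with \eqref{eq-Cbar}, this proves the lower bounds in Theorems~\ref{thm-1} and~\ref{thm-2}. If $M\le2\gamma$, or if $K\le3z$ and hence $J\le2$, only schemes $1$ and $2$ are used and there is no loss.

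\textbf{Delivery:} In Section~\ref{sec-delivery}, user $v$ obtains every share of $W_{d_v}$ and decodes it. Signals whose pads $v$ does not hold are uniform and independent of the placement, and so are all signals from the attacker's standpoint. What $v$ knows about the other files is thus its own history in their copies of the placement. By \eqref{eq-private} and Remark~\ref{rem-stay}, this history is independent of those files.

For $K=U$ and $z=1$ we have $J=U-1$, $n_1=U(U-1)$ and $n_{U-1}=(U^3-U)/3$. The ratio $M/N=jU/n_j$ increases with $j$ and ends at $3/(U+1)$. This gives the bounds on $R$ and on the key caches. The other statements of Corollary~\ref{cor-1} describe the two end points of the curve in Theorem~\ref{thm-1}.

\section{EXAMPLE}\label{sec-example}
\begin{example}\rm
Let $U=K=3$, $z=1$ and $j=2$. A state consists of six quadratic polynomials, so each user caches $6$ symbols. In a renewal, each user draws a polynomial of degree at most one and sends one value to each of the other two users, for a total of $6$ symbols. For even $t$, the increments are
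\[
S_{1,0}:\ r(x,y_1),\qquad S_{0,1}:\ -\lambda r(y_1,x),\qquad S_{0,0}:\ r(x,y_0)-\lambda r(y_0,x),\qquad S_{0,2}:\ r_2(x).
\]
For odd $t$, the indices $0$ and $1$ are exchanged.

Suppose that the attacker will read user $u$ and then user $v\ne u$. The first two words are touched again in the next renewal, so they need to be hidden only at $x_u$. The last two must be hidden at $x_u$ and $x_v$. These are six conditions on the six coefficients of $r$. In the homogeneous system, $r_2=0$ and $r(x_u,y_1)=r(y_1,x_u)=0$ force
\[
r=e\,(x-y_1)(y-y_1)+e'(x-x_u)(y-x_u).
\]
This polynomial is symmetric, so the remaining conditions say $(1-\lambda)r(x,y_0)=0$. Hence $e=e'=0$. Privacy thus rests on $\lambda\ne1$.

The identity $\lambda^3=1$ is what saves memory. The even and odd masks have $12$ coefficients in all, but the orbits of $(0,0,1)$ and $(0,1,1)$ each give a solution of \eqref{eq-cyclic}. So $\dim\cD\le10$, and $18-10=8$ symbols can be stored. The scheme attains $(M/N,\Gamma/N)=(3/4,3/4)$. The full region for three users is
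\[
2M\ge N,\qquad 2M+2\Gamma\ge3N,\qquad 4\Gamma\ge3N .
\]
\end{example}

\section{PERFORMANCE ANALYSIS}\label{sec-analysis}
\subsection{Numerical results}
Table~\ref{tab-num} takes $N=U=K=20$ and $z=1$. At its smallest file cache, $M=20/19$, the scheme of \cite{ZLC} sends $400$ files to renew the whole library. The optimum at that memory is $20$.

The table also shows a stronger baseline, which we call lazy renewal. It splits the library into $j$ parts and shares each by a ramp scheme with privacy threshold $j$. In each period one user sends a random sharing of zero for one part. This gives $M=N/(U-j)$ and $\Gamma=(U-1)N/(j(U-j))$, which is strictly suboptimal for every $j\ge2$. For large $U$ its least load is about $4N/U$, against the optimal $3N/(U+1)$.

\begin{table}[htbp]
\centering
\caption{Pairs $(M,\Gamma)$ for $N=U=K=20$ and $z=1$}\label{tab-num}
\begin{tabular}{lccccc}
\toprule
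&$j=1$&$j=2$&$j=5$&$j=10$&$j=19$\\
\midrule
Theorem~\ref{thm-1}&$(1.053,20)$&$(1.108,10.53)$&$(1.299,4.94)$&$(1.717,3.26)$&$(2.857,2.86)$\\
Lazy renewal&$(1.053,20)$&$(1.111,10.56)$&$(1.333,5.07)$&$(2,3.80)$&$(20,20)$\\
\bottomrule
\end{tabular}
\end{table}

For $K=U$ and $U/z\to\infty$ through integers, the bounds of Theorem~\ref{thm-2} meet. The limiting trade-off is
\[
\frac{UM}{N}=\frac{3}{3-3p+p^2},\qquad \frac{U\Gamma}{zN}=\frac{3}{p(3-3p+p^2)},\qquad 0<p\le1 .
\]

\subsection{Optimality}\label{sec-converse}
Consider any scheme that satisfies \eqref{eq-correct} and \eqref{eq-private} with $T\ge q$ and $H(W)=NB$. We prove
\begin{equation}\label{eq-finite}
N\le\overline C+\varepsilon,\qquad \varepsilon=\frac{3qUM}{T}.
\end{equation}
Letting $T\to\infty$ then completes the proofs of Theorems~\ref{thm-1} and~\ref{thm-2}.

Let $V_{\cS}$ denote the views of the users in $\cS$ in all $T$ renewals, and define
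\[
\phi(\cS)=\frac{H(V_{\cS}\mid W,Z^{(0)})}{TB},\qquad
\psi(\cS)=\frac1{TB}\sum_{t=1}^TH\big(V_{\cS}^{(t)}\mid Z_{\cS}^{(t-1)}\big),\qquad
\rho=\frac1{TB}\sum_{t,u}H\big(Q_u^{(t)}\big).
\]
For $s\in[0,q]$, let $\phi_s$ be the average of $\phi(\cS)$ over all sets of $sz$ users. Since $\phi$ is monotone and submodular, $\phi_s$ is nondecreasing and concave in $s$, as in \cite{Han}. Given $(W,Z^{(0)})$, the views of all users determine, and are determined by, the $Q_u^{(t)}$. Hence $\phi_q=\rho$.

The chain rule gives $\phi(\cS)\le\psi(\cS)$. Moreover, $V_{\cS}^{(t)}$ is a function of $Z_{\cS}^{(t-1)}$, $Q_{\cS}^{(t)}$ and the messages that enter $\cS$ from outside. A given message enters a uniformly random set of $sz$ users with probability $sz(U-sz)/(U(U-1))$. Therefore both $\phi_s$ and the average of $\psi(\cS)$ over these sets are at most
\begin{equation}\label{eq-psi}
\psi_s:=\frac{s\rho}{q}+\frac{z\gamma\,s(q-s)}{q}.
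\end{equation}

The next lemma considers an attacker who reads $k$ disjoint sets of users in consecutive periods. We move all her observations to a common time and bound the cost of each move.

\begin{lemma}\rm\label{lem-sweep}
Let $a,b\ge0$ be integers with $k=a+b+1\le\kappa$. Then
\[
N\le z(\kappa-k)M+\sum_{s=1}^{a}(\psi_s+\phi_{k-s}-\phi_k)+\sum_{s=1}^{b}(\psi_s+\phi_{k-s}-\phi_k)+\varepsilon .
\]
\end{lemma}
\begin{IEEEproof}
Let $\cX_{-a},\ldots,\cX_b$ be disjoint sets of $z$ users, with union $\cX$. For $\cS\subseteq\cX$ and $t\in[1,T]$, put
\begin{align*}
\alpha_t(\cS)&=H\big(V_{\cS}^{(t)}\mid Z_{\cS}^{(t-1)}\big)-H\big(V_{\cS}^{(t)}\mid W,Z^{(0)},V_{\cS}^{(<t)},V_{\cX\setminus\cS}\big),\\
\beta_t(\cS)&=H\big(V_{\cS}^{(t)}\mid Z_{\cS}^{(t)}\big)-H\big(V_{\cS}^{(t)}\mid W,Z^{(T)},V_{\cS}^{(>t)},V_{\cX\setminus\cS}\big).
\end{align*}
In each line the second conditioning determines the first, so both quantities are nonnegative. By the chain rule,
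\begin{equation}\label{eq-alpha}
\sum_{t=1}^T\alpha_t(\cS)=TB\big(\psi(\cS)+\phi(\cX\setminus\cS)-\phi(\cX)\big).
\end{equation}
The view $V_{\cS}^{(t)}$ determines both $Z_{\cS}^{(t-1)}$ and $Z_{\cS}^{(t)}$. So the first terms of the $\beta_t(\cS)$ sum to
\[
TB\psi(\cS)+H(Z_{\cS}^{(0)})-H(Z_{\cS}^{(T)})\le TB\psi(\cS)+UMB.
\]
By the chain rule in reverse time, the second terms sum to
\[
H(V_{\cS}\mid W,Z^{(T)},V_{\cX\setminus\cS})\ge H(V_{\cS}\mid W,Z^{(0)},V_{\cX\setminus\cS})-UMB .
\]
Consequently,
\begin{equation}\label{eq-beta}
\sum_{t=1}^T\beta_t(\cS)\le TB\big(\psi(\cS)+\phi(\cX\setminus\cS)-\phi(\cX)\big)+2UMB .
\end{equation}

Now let $Y=(Z_u^{(\tau_u)})_{u\in\cX}$ consist of one reading of each cache in $\cX$. Suppose that $\tau_u=t-1$ for all $u\in\cS$, and let $Y'$ be obtained by changing these times to $t$. As $Y'$ is a function of $(Y,V_{\cS}^{(t)})$,
\begin{align}
H(W\mid Y)&\le H(W\mid Y')+H\big(V_{\cS}^{(t)}\mid Y\big)-H\big(V_{\cS}^{(t)}\mid W,Y\big)\notag\\
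&\le H(W\mid Y')+\alpha_t(\cS).\label{eq-forward}
\end{align}
The last step holds because $Y$ contains $Z_{\cS}^{(t-1)}$ and is a function of $(Z^{(0)},V_{\cS}^{(<t)},V_{\cX\setminus\cS})$. If instead the times of $\cS$ are changed from $t$ to $t-1$, then $Y$ contains $Z_{\cS}^{(t)}$ and is a function of $(Z^{(T)},V_{\cS}^{(>t)},V_{\cX\setminus\cS})$. The same argument gives
\begin{equation}\label{eq-backward}
H(W\mid Y)\le H(W\mid Y')+\beta_t(\cS).
\end{equation}

Fix $t\in[a,T-b]$, and let the attacker read $\cX_i$ at time $t+i$. By \eqref{eq-private}, her observation satisfies $H(W\mid Y)=NB$. Let $\cS_s$ be the union of the first $s$ sets $\cX_i$, and $\cS'_s$ the union of the last $s$. Apply \eqref{eq-forward} to $\cS_1,\ldots,\cS_a$ in turn, and then \eqref{eq-backward} to $\cS'_1,\ldots,\cS'_b$. All readings are now at time $t$. By \eqref{eq-correct}, $H(W\mid Z_{\cX}^{(t)})\le(K-kz)MB$. Hence
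\[
\big(N-z(\kappa-k)M\big)B\le\sum_{s=1}^a\alpha_{t-a+s}(\cS_s)+\sum_{s=1}^b\beta_{t+b+1-s}(\cS'_s).
\]

Sum this over the $T-k+2$ values of $t$. For each $s$, no time index occurs twice on the right, so by nonnegativity we may use \eqref{eq-alpha} and \eqref{eq-beta}. On the left, $N\le UM$ gives $|N-z(\kappa-k)M|\le UM$, so replacing the factor $T-k+2$ by $T$ costs at most $qUMB$. The error terms total at most $(q+2b)UMB\le TB\varepsilon$. Divide by $TB$, average over all choices of $\cX_{-a},\ldots,\cX_b$, and apply \eqref{eq-psi}.
\end{IEEEproof}

It remains to eliminate the unknown numbers $\phi_s$ and $\rho$. Every affine function $\ell$ with $\ell(q)=\rho$ has the form
\[
\ell(s)=\frac{s\rho+(q-s)\delta}{q}
\]
for a real $\delta$. Call $\ell$ \emph{admissible for $k$} if $\phi_s\le\ell(s)$ for all $s<k$ and $\phi_k\ge\ell(k)$. For an integer $i<q$, concavity shows that the line through $(i,\phi_i)$ and $(q,\rho)$ is admissible for both $i$ and $i+1$.

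\begin{lemma}\rm\label{lem-line}
Let $j,j'\in[q]$, and let $k$ be an integer with $\max\{j,j'\}+1\le k\le\min\{j+j'+1,\kappa\}$. If $\ell$ is admissible for $k$, then
\[
N\le z(\kappa-k)M+\frac{c_j+c_{j'}}{2}\,\gamma+\delta\Big(k-\frac{k_j+k_{j'}}{2}\Big)+\varepsilon .
\]
\end{lemma}
\begin{IEEEproof}
Choose $a\in[0,j]$ and $b\in[0,j']$ with $a+b=k-1$. The two sums in Lemma~\ref{lem-sweep} can be regrouped as $\Sigma_a+\Sigma_b$, where
\[
\Sigma_i=\sum_{s=1}^{i}\psi_s+\sum_{s=i+1}^{k-1}\phi_s-\frac{k-1}{2}\,\phi_k .
\]
In $\Sigma_a$, use $\phi_s\le\psi_s$ for $a<s\le j$, and admissibility for the later terms. This gives
\[
\Sigma_a\le\sum_{s=1}^{j}\psi_s+\sum_{s=j+1}^{k-1}\ell(s)-\frac{k-1}{2}\,\ell(k).
\]
On the right, the coefficient of $\rho$ is $\frac1q\big(\sum_{s=1}^{k-1}s-k(k-1)/2\big)=0$. The coefficient of $\gamma$ is $c_j/2$. The coefficient of $\delta$ is
\[
\frac1q\Big(\sum_{s=j+1}^{k-1}(q-s)-\frac{(k-1)(q-k)}{2}\Big)=\frac{(q-j)(q-j-1)-q(q-k)}{2q}=\frac{k-k_j}{2}.
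\]
The same bound holds for $\Sigma_b$ with $j'$ in place of $j$. Adding the two proves the lemma.
\end{IEEEproof}

We now prove \eqref{eq-finite}, following the two cases in \eqref{eq-Cbar}.

\emph{Case 1: $M\le J\gamma$.} Choose $j\le J-1$ with $j\gamma\le M\le(j+1)\gamma$. Since $j+1\le k_j\le2j+1$ and $k_j<\kappa$, both $k=\lfloor k_j\rfloor$ and $k=\lceil k_j\rceil$ meet the conditions of Lemma~\ref{lem-line} with $j'=j$. The line through $(\lfloor k_j\rfloor,\phi_{\lfloor k_j\rfloor})$ and $(q,\rho)$ is admissible for both. By \eqref{eq-piece}, the lemma reads
\[
N\le G(M)+(\delta-zM)(k-k_j)+\varepsilon .
\]
The value of $\delta$ is the same for the two choices of $k$, so the middle term is nonpositive for at least one of them. Hence $N\le G(M)+\varepsilon$.

\emph{Case 2: $M>J\gamma$.} Take $k=\kappa$, and let $\ell$ be the line through $(\kappa-1,\phi_{\kappa-1})$ and $(q,\rho)$. For $i\in\{J-1,J\}$, \eqref{eq-piece} gives $c_i\gamma=G(J\gamma)-z(\kappa-k_i)J\gamma$. So for any $j,j'\in\{J-1,J\}$ that meet the conditions of Lemma~\ref{lem-line},
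\begin{equation}\label{eq-case2}
N\le G(J\gamma)+(\delta-zJ\gamma)(\kappa-\bar k)+\varepsilon,\qquad \bar k=\frac{k_j+k_{j'}}{2}.
\end{equation}
From $J\le k_{J-1}<\kappa\le k_J<2J+1$ we get $J+1\le\kappa\le2J$. The following pairs $(j,j')$ are therefore allowed.
\begin{itemize}
\item The pair $(J,J)$, for which $\bar k\ge\kappa$.
\item If $\kappa\le2J-1$, the pair $(J-1,J-1)$, for which $\bar k<\kappa$.
\item If $\kappa=2J$, the pair $(J-1,J)$, for which $\bar k=2J-J^2/q<\kappa$.
\end{itemize}
For one of the allowed pairs, the middle term of \eqref{eq-case2} is nonpositive. Hence $N\le G(J\gamma)+\varepsilon$.

This proves \eqref{eq-finite}, and with it Theorems~\ref{thm-1} and~\ref{thm-2} and Corollary~\ref{cor-1}.

\section{CONCLUSION}\label{sec-conclusion}
We determined the trade-off between cache size and renewal traffic over private pairwise links, for a passive attacker who reads one cache per period and for every reconstruction threshold. In this setting nothing is gained from nonlinear codes, from interaction, or from messages that depend on the cached content.

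For $z\ge2$ caches per period, with $z$ dividing $U$ and $K$, a factor of at most $1+3z/U$ remains in general, and we do not know whether the upper bound is always attained. We have not minimized the delivery load jointly with the other two resources, and we have not treated attackers who modify the caches.

\end{document}
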